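# Entropy Relaxations for Dynamic Node Packing: A Tight Factor of Two for Semidefinite Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic node packing problem of Muir and Toriello, edges appear independently with known probabilities $p_{ij}$, and a node's edges are observed only after the node is irrevocably selected. We give convex relaxations of the achievable probabilities polytope that allow non-uniform probabilities. Call an instance $\sigma$-semidefinite if the matrix with off-diagonal entries $-\ln(1-p_{ij})$ and diagonal entries $\sigma$ is positive semidefinite. For every fixed $0<\sigma\le\ln 4$, we prove that the approximation threshold on this class is exactly two. A tractable convex program bounds the optimum within a factor of two and rounds to a fixed-order policy, while any smaller constant factor is NP-hard. The class contains superpositions of probabilistic cliques and Gaussian interference models with bounded parameters, at every density. We also give a $(3k+\epsilon)$-approximation, $k\ge2$, when no graph obtained by thresholding the probabilities has an induced $K_{1,k+1}$. Finally, for bounded $\sigma$, a version of the convex program asymptotically determines the expected hindsight optimum whenever its value exceeds the elementary deletion bound by an unbounded factor.

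## 1 Introduction

Node packing asks for a maximum-weight set of pairwise non-adjacent nodes. In applications such as scheduling and wireless communication, a conflict may come to light only after one of its participants has been accepted. Muir and Toriello [22] modeled this as *dynamic node packing* (DNP): the graph is random, and each irrevocable selection reveals the selected node's edges.

Their main goal was a strong, tractable relaxation of the polytope $Q$ of achievable selection probabilities. They described $Q$ for cliques with a common edge probability, and for triangles, paths and cycles. On dense test instances, however, their best bounds remained roughly two to three times the hindsight optimum, and the bounds deteriorated when the probabilities varied. They identified the gap on dense instances, non-uniform cliques, and claws as directions for further work.

Some structure is needed for any constant guarantee, since DNP contains deterministic node packing. We show that two kinds suffice, regardless of the number of nodes or their expected degrees. One is positive semidefiniteness, which holds for a uniform clique and persists when cliques overlap. The other is the absence of large claws. In both cases we start from the fact that a policy can select likely-conflicting nodes only if its choices are unpredictable. This gives valid inequalities that bound conflict by entropy.

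We obtain the following results, using the terminology of Definition 3.1.

1. For $\sigma$-semidefinite instances with $\sigma\le\ln4$, we give an explicit convex set $R_0$ with $Q\subseteq R_0\subseteq 2Q$, and a polynomial-time $(2+\epsilon)$-approximation that examines nodes in a fixed order. For large $\sigma$ the factor is $O(\sigma/\ln\sigma)$ (Theorem 4.1).

2. The factor two is optimal. For every fixed $\sigma,\epsilon>0$, approximating the optimal value within $2-\epsilon$ is NP-hard on $\sigma$-semidefinite instances, even for unit weights and superpositions of probabilistic cliques (Theorem 5.1).

3. For instances with claw number at most $k$, where $k\ge2$, we give a relaxation with gap at most $3k$ and a $(3k+\epsilon)$-approximation. Probabilities may equal one, and the guarantee holds against the hindsight optimum (Theorem 4.4).

4. For $\sigma$-semidefinite instances, a convex program gives the expected hindsight optimum within a factor $1+o(1)$, provided its value is much larger than $1+\sigma$ times the deletion bound (Theorem 6.2). Nevertheless, it is NP-hard to tell whether the best policy earns almost all of the hindsight optimum or only about half (Corollary 6.3).

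Section 2 reviews earlier work. Section 3 develops the entropy inequalities and a rounding lemma, which Section 4 turns into relaxations. Section 5 proves hardness, Section 6 treats the hindsight optimum, and Section 7 concludes.

## 2 Literature Review

Deterministic node packing is hard to approximate within $n^{1-\epsilon}$ [16], but is polynomially solvable on claw-free graphs [20]. On graphs without an induced $K_{1,k+1}$, local search gives an $O(k)$-approximation [6], and $o(k)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [17]. Shifting the adjacency matrix by its least eigenvalue to obtain a convex bound is an established device; see Luz [18].

The closest work is [22]. Besides its polyhedral results, it proves that DNP is weakly NP-hard on stars and that greedy selection is optimal on uniform cliques. Gong and Toriello [13] develop relaxations for a related model with random intervals. Dean, Goemans and Vondrák [7] compare adaptive and non-adaptive policies for stochastic packing. We know of no published constant-factor guarantee for DNP on the classes studied here.

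In $G(n,p)$ with fixed $p\in(0,1)$, greedy selection finds about half of the largest packing [14]. Gamarnik, Kızıldağ and Warnke [12] prove a corresponding barrier for a class of online algorithms. Our factor two has the same origin, but our lower bound is computational and concerns instances where an optimal policy may beat that barrier.

Frieze [11] determined the asymptotic independence number of sparse $G(n,p)$ with large average degree. Doležal, Hladký and Máthé [8] gave a variational formula for dense graphs sampled from a fixed graphon, and our hindsight inequalities are a finite counterpart of their first-moment condition. Bennett, Frieze and Pegden [5] found the order of magnitude for random subgraphs of random geometric graphs.

Our proofs borrow several techniques. The rounding combines smallest-last orderings [19] with simulation-based attenuation, as in [2]. The reduction uses Feige's partition systems [9] and dummy coordinates in the manner of Feige and Kilian [10]. Section 6 adapts the planting argument [1] in the posterior-resampling form of Mossel, Niles-Weed, Sun and Zadik [21].

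## 3 Problem Statement and Preliminary Results

An instance has a set $N$ of $n$ nodes, weights $w\in\mathbb R_+^N$, and a random graph $G$ containing each pair $\{i,j\}$ independently with probability $p_{ij}$. An unselected node is *available* if it has no selected neighbor in $G$. A policy repeatedly selects an available node and observes its edges. We allow randomization and early stopping, neither of which changes the optimal expected weight $v^*$.

A *list policy* fixes a possibly random ordered list of nodes in advance, and selects each listed node that is available at its turn.

A random packing $I$ of $G$ has marginals $z_i=\mathbb P(i\in I)$. Let $\mathcal L$, $Q$ and $P$ be the sets of marginals attained, respectively, by list policies, by all policies, and by rules that see all of $G$. Then $\mathcal L\subseteq Q\subseteq P$, and

$$v^*=\max_{z\in Q}w^\top z,\qquad \mathrm{HSO}:=\max_{z\in P}w^\top z .$$

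The hindsight optimum HSO is the expected maximum weight of a packing of $G$.

Define the *intensities* $\lambda_{ij}=-\ln(1-p_{ij})$, with $\lambda_{ii}=0$, and let $\Lambda$ be their matrix. Write $\lambda(S)=\sum_{\{i,j\}\subseteq S}\lambda_{ij}$, so that $S$ is a packing with probability $e^{-\lambda(S)}$. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$, and let $z_S$ be $z$ with coordinates outside $S$ set to zero. We use the convention $0\cdot\infty=0$.

For $t\ge0$, the *level graph* $H_t$ consists of the pairs with $\lambda_{ij}>t$. The neighborhood of $i$ in $H_t$ is $\Gamma_t(i)$.

**Definition 3.1.** An instance is *$\sigma$-semidefinite* if all intensities are finite and $\Lambda+\sigma\,\mathrm{Id}\succeq0$. It has *claw number at most $k$* if no $H_t$ has an induced $K_{1,k+1}$.

Every instance with all $p_{ij}<1$ is $\sigma$-semidefinite for some $\sigma$, and then $\lambda_{ij}\le\sigma$ for all pairs. The following families have parameters independent of size and density.

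- *Superpositions of probabilistic cliques.* Let $G$ be a union of independent random graphs on node sets $C_r$, with edge probability $p_r$ inside $C_r$. Off the diagonal, $\Lambda$ equals $\sum_r-\ln(1-p_r)\mathbf 1_{C_r}\mathbf 1_{C_r}^\top$. Thus $\sigma=\ln4$ works if $\prod_{r:\,i\in C_r}(1-p_r)\ge1/4$ for each $i$. This includes every line graph with a common edge probability at most $1/2$.

- *Kernel models.* Suppose $(p_{ij})$ is positive semidefinite when its diagonal is set to $3/4$. Expanding $-\ln(1-x)$ and applying the Schur product theorem shows that $\sigma=\ln4$ works. An example is $p_{ij}=p_0e^{-\|x_i-x_j\|^2}$ with $p_0\le3/4$, for arbitrary points in any dimension.

- *Claw-free and distance models.* A claw-free graph with a common edge probability has claw number at most 2. If $p_{ij}$ is any non-increasing function of Euclidean distance, the claw number is at most 2 on a line and at most 5 in the plane.

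Our algorithms are randomized and succeed with high probability. They run in time polynomial in the input length and $1/\epsilon$, evaluating logarithms to polynomially many bits.

### 3.1 Entropy Inequalities

If a policy selects $i$, let $\ell_i$ be the sum of $\lambda_{ij}$ over the nodes $j$ selected before it.

**Lemma 3.2.** *Let $I$ be a random packing of $G$ with marginals $z$, and let $S\subseteq N$. Then*

$$\mathbb E\,\lambda(I\cap S)\le\sum_{i\in S}z_i\ln(e/z_i).\tag{1}$$

*If $I$ is produced by a policy, then $\mathbb E[\mathbf 1_{i\in I}\,e^{\ell_i}]\le1$ for each $i$, and*

$$\mathbb E\,\lambda(I\cap S)\le\sum_{i\in S}z_i\ln(1/z_i).\tag{2}$$

*Proof.* Since $\mathbb P(I\cap S=T)\le e^{-\lambda(T)}$, the left side of (1) is at most the Shannon entropy of $I\cap S$. By subadditivity this is at most the sum of the binary entropies of the $z_i$, $i\in S$. Each of these is at most $z_i\ln(e/z_i)$.

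For a policy, fix $i$ and start a process at 1. Whenever some $j\ne i$ is selected while $i$ is available, multiply the process by $0$ if $\{i,j\}\in G$ and by $e^{\lambda_{ij}}$ otherwise. That pair was previously unobserved, so the process is a non-negative supermartingale. It ends at $e^{\ell_i}$ if $i$ is selected, which gives $\mathbb E[\mathbf 1_{i\in I}e^{\ell_i}]\le1$.

Jensen's inequality now gives $\mathbb E[\ell_i\mid i\in I]\le\ln(1/z_i)$. Since $\lambda(I\cap S)\le\sum_{i\in I\cap S}\ell_i$, inequality (2) follows. □

### 3.2 Rounding to List Policies

For $y\in[0,1]^N$ and $\beta\in[0,1)$, define

$$\Phi_\beta(i,S)=\int_0^\infty\big(y(\Gamma_t(i)\cap S)-\beta\big)_+\,dt .$$

In particular, $\Phi_0(i,S)=\sum_{j\in S}\lambda_{ij}y_j$. A positive $\beta$ discounts the strongest conflicts, which is needed when probabilities approach one.

**Lemma 3.3.** *Suppose every non-empty $S\subseteq\operatorname{supp}y$ contains a node $i$ with*

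$$\Phi_\beta(i,S)\le(1-\beta)\ln\frac{1-\beta}{y_i}.\tag{3}$$

*Then $y\in\mathcal L$, and a list policy of value at least $(1-\epsilon)w^\top y$ can be found in polynomial time.*

*Proof.* Starting from the support, repeatedly remove a node satisfying (3). Order the nodes in reverse order of removal, so that each satisfies (3) with $S$ equal to its predecessors. We use only this ordering below.

Put $i$ on the list independently with probability $y_i/\pi_i$, where $\pi_i$ is the probability that $i$ is available at its turn. This gives marginals $y$ provided $\pi_i\ge y_i$, which we prove by induction.

Let $X_j$ indicate selection of a predecessor $j$, and put $L=\sum_j\lambda_{ij}X_j$. Earlier selections do not depend on the edges at $i$, so $\pi_i=\mathbb E e^{-L}$.

Choose $f_j\in[0,1]$ greedily, in non-increasing order of $\lambda_{ij}$, until $\sum_jf_jy_j=\min\{\beta,y(S)\}$. Then $\sum_j\lambda_{ij}(1-f_j)y_j=\Phi_\beta(i,S)$. Independently mark each $j$ with probability $f_j$, and let $A$ be the event that no marked node is selected. We have $\mathbb P(A)\ge1-\beta$ and $\mathbb E[L\mathbf 1_A]\le\Phi_\beta(i,S)$. By Jensen's inequality,

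$$\pi_i\ge\mathbb P(A)\,e^{-\Phi_\beta(i,S)/\mathbb P(A)}\ge(1-\beta)\,e^{-\Phi_\beta(i,S)/(1-\beta)}\ge y_i .$$

For the algorithm, if $\max_iw_i\ge w^\top y$, select a heaviest node. Otherwise discard the nodes with $y_i<\epsilon/(2n)$, losing at most $(\epsilon/2)w^\top y$. The bound on $\pi_i$ used only $\mathbb EX_j\le y_j$. We may therefore replace each $\pi_i$ in turn by an estimate in $[\pi_i,(1+\epsilon/2)\pi_i]$. Since $\pi_i\ge\epsilon/(2n)$, polynomially many simulations suffice. □

## 4 Convex Relaxations

Lemma 3.2 controls conflicts under the joint distribution of the selections, whereas Lemma 3.3 requires control in terms of marginals alone. Each of our structural assumptions connects the two.

### 4.1 Semidefinite Instances

For a $\sigma$-semidefinite instance and $\eta\in\{0,2\}$, let $R_\eta$ consist of the $z\in[0,1]^N$ satisfying

$$z_S^\top(\Lambda+\sigma\,\mathrm{Id})z_S\le\sum_{i\in S}z_i\Big(2\ln\frac1{z_i}+\sigma+\eta\Big)\qquad\forall S\subseteq N.\tag{4}$$

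The left side is convex and the right side is concave, so $R_\eta$ is convex. Define

$$U_\eta=\max_{z\in R_\eta}w^\top z,\qquad\rho(x)=\min\{r\ge2:\ r\ln r\ge x\}.$$

Note that $\rho(x)=2$ for $x\le\ln4$, and $\rho(x)\sim x/\ln x$ as $x\to\infty$.

**Theorem 4.1.** *Every $\sigma$-semidefinite instance satisfies*

$$Q\subseteq R_0\subseteq\rho(\sigma)\,\mathcal L,\qquad P\subseteq R_2\subseteq\rho(\sigma+2)\,\mathcal L .$$

*In polynomial time one can compute $U_\eta$ to relative error $\epsilon$ and find a list policy of value at least $(1-\epsilon)U_\eta/\rho(\sigma+\eta)$.*

*Proof.* Let $x$ be the incidence vector of a random packing $I$ with marginals $z$. By convexity,

$$z_S^\top(\Lambda+\sigma\,\mathrm{Id})z_S\le\mathbb E\big[x_S^\top(\Lambda+\sigma\,\mathrm{Id})x_S\big]=2\,\mathbb E\,\lambda(I\cap S)+\sigma z(S).$$

Lemma 3.2 gives $Q\subseteq R_0$ and $P\subseteq R_2$.

Now take $z\in R_\eta$, and put $r=\rho(\sigma+\eta)$ and $y=z/r$. Drop the non-negative diagonal terms from the left side of (4). By averaging, every non-empty $S\subseteq\operatorname{supp}z$ contains a node with $\sum_{j\in S}\lambda_{ij}z_j\le2\ln(1/z_i)+\sigma+\eta$. For this node,

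$$\Phi_0(i,S)\le\frac2r\ln\frac1{z_i}+\frac{\sigma+\eta}{r}\le\ln\frac1{z_i}+\ln r=\ln\frac1{y_i}.$$

Lemma 3.3 gives $y\in\mathcal L$.

For fixed $z$, the right side of (4) minus the left side is submodular in $S$, because the intensities are non-negative. Submodular minimization finds a violated constraint if there is one, and its tangent gives a separating hyperplane. Also $[0,1/n]^N\subseteq R_\eta$, since all entries of $\Lambda+\sigma\,\mathrm{Id}$ are at most $\sigma$. The ellipsoid method [15] therefore finds a $(1-\epsilon)$-optimal point, to which we apply Lemma 3.3, rescaling $\epsilon$. □

Thus, when $\sigma\le\ln4$, some list earns at least $v^*/2$ and some list earns at least $\mathrm{HSO}/3.05$.

#### 4.1.1 Cliques and Lattices

Both ends of the interval $U_0/2\le v^*\le U_0$ occur asymptotically. Consider $G(n,p)$ with unit weights and fixed intensity $\lambda>0$. Here $v^*\sim(\ln n)/\lambda$ [14, 22], whereas a constant vector in (4) gives $U_0\ge(2-o(1))(\ln n)/\lambda$. Lattices lie at the other end.

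**Proposition 4.2.** *Let $K:\mathbb Z^d\to\mathbb R_+$ be even, summable and positive definite, with $\sigma=K(0)$ and $\Delta=\sum_{x\ne0}K(x)>0$. Take $N=\{1,\dots,b\}^d$, unit weights, and $\lambda_{ij}=K(i-j)$ for $i\ne j$. Let $\zeta$ solve $\zeta=e^{-\Delta\zeta/2}$. Then $v^*\ge\zeta n$ and, as $b\to\infty$,*

$$U_\eta\le\Big(\zeta+\frac{\sigma+\eta}{\Delta}+o(1)\Big)n .$$

*Proof.* The lexicographic predecessors of a node have total intensity at most $\Delta/2$ to it. Hence Lemma 3.3 applies with $y=\zeta\mathbf 1$ and $\beta=0$.

Let $z$ be optimal in $R_\eta$, so its average $\bar z$ is at least $\zeta$. For $M=\Lambda+\sigma\,\mathrm{Id}$, the vector $M\mathbf 1$ differs from $(\Delta+\sigma)\mathbf 1$ by $o(n)$ in $\ell_1$ norm. By Cauchy–Schwarz,

$$z^\top Mz\ge\frac{(z^\top M\mathbf 1)^2}{\mathbf 1^\top M\mathbf 1}\ge\Delta\bar z^2n-o(n).$$

Constraint (4) for $S=N$ and concavity give $\Delta\bar z\le2\ln(1/\bar z)+\sigma+\eta+o(1)$. Finally, $2\ln(1/\bar z)\le\Delta\zeta$. □

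As $\Delta\to\infty$ we have $\zeta\sim2(\ln\Delta)/\Delta$. For bounded $\sigma$, sweeping across a large lattice is therefore asymptotically optimal, even against hindsight. In a sweep, each node must survive only half of its potential conflicts, while the last nodes selected in a clique must survive nearly all of theirs. Section 5 shows that deciding whether such a sweep exists is hard.

### 4.2 Claws

Now suppose the claw number is at most $k$. Introduce variables $Y_{ij}\in[0,1]$ representing $\mathbb P(i,j\in I)$, with $Y_{ij}=0$ when $p_{ij}=1$. Let $R^{\mathrm{claw}}$ be the set of $z\in[0,1]^N$ for which some such $Y$ satisfies

$$\sum_{\{i,j\}\subseteq S}\lambda_{ij}Y_{ij}\le\sum_{i\in S}z_i\ln(e/z_i)\qquad\forall S\subseteq N,\tag{5a}$$

$$\sum_{j\in\Gamma_t(i)\cap S}\frac{z_j^2}{z_j+\sum_{l\in\Gamma_t(j)\cap S}Y_{jl}}\le k\qquad\forall S\subseteq N,\ i\in S,\ t\ge0.\tag{5b}$$

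Here $0/0=0$. All these constraints are convex. The following lemma takes the place of semidefiniteness.

**Lemma 4.3.** *Consider a graph with neighborhoods $\Gamma(i)$ and numbers $z_i,d_i\ge0$. Put $u_i=z_i/(1+d_i)$. If $u(\Gamma(i))\le k$ for every $i$, then*

$$\sum_iz_i\big(z(\Gamma(i))-k\big)_+\le k\sum_iz_id_i .$$

*Proof.* Since $z_j=u_j+u_jd_j$, we have $(z(\Gamma(i))-k)_+\le\sum_{j\in\Gamma(i)}u_jd_j$. Sum over ordered adjacent pairs, using symmetry and $d_id_j\le(d_i^2+d_j^2)/2$. The left side is then at most

$$\sum_{(i,j)}u_iu_j(d_j+d_id_j)\le\sum_{(i,j)}u_iu_j(d_j+d_j^2)\le k\sum_ju_j(1+d_j)d_j=k\sum_jz_jd_j.\qquad\square$$

**Theorem 4.4.** *If the claw number is at most $k$, where $k\ge2$, then*

$$Q\subseteq P\subseteq R^{\mathrm{claw}}\subseteq3k\,\mathcal L .$$

*Given $k$, a list policy of value at least $(1-\epsilon)\mathrm{HSO}/(3k)$ can be found in polynomial time.*

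*Proof.* Let $(z,Y)$ come from a random packing $I$. Constraint (5a) is (1). For (5b), recall the Caro–Wei bound [3]: every graph has a packing of size at least $\sum_j1/(1+\deg j)$. Apply it to the subgraph of $H_t$ induced by $I\cap S\cap\Gamma_t(i)$, which has no packing of size $k+1$. This gives

$$\sum_{j\in\Gamma_t(i)\cap S}\frac{\mathbf 1_{j\in I}}{1+|\Gamma_t(j)\cap S\cap I|}\le k .$$

Take expectations and apply Jensen's inequality to each term, conditionally on $j\in I$. The result is (5b).

Next let $(z,Y)$ satisfy (5) for a non-empty $S\subseteq\operatorname{supp}z$. Apply Lemma 4.3 to $H_t[S]$ with $d_j=\sum_{l\in\Gamma_t(j)\cap S}Y_{jl}/z_j$, and integrate over $t$:

$$\sum_{i\in S}z_i\int_0^\infty\big(z(\Gamma_t(i)\cap S)-k\big)_+dt\le2k\sum_{\{i,j\}\subseteq S}\lambda_{ij}Y_{ij}\le2k\sum_{i\in S}z_i\ln\frac e{z_i}.$$

Put $y=z/(3k)$ and $\beta=1/3$. Some $i\in S$ has

$$\Phi_{1/3}(i,S)\le\frac23\ln\frac e{z_i}\le\frac23\ln\frac{2k}{z_i}.$$

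This is (3), so $R^{\mathrm{claw}}\subseteq3k\mathcal L$.

For the algorithm, run the ellipsoid method on $z$ and the free coordinates of $Y$. At a query point within the variable bounds, run the removal procedure of Lemma 3.3, checking (5) for each set encountered. There are only $O(n^2)$ distinct level graphs. A violated constraint gives a valid cut. If none is found, the procedure completes its ordering; record $z$ and cut by the objective.

The feasible region contains the box with $z_i\in[1/(2n),1/n]$ and $0\le Y_{ij}\le1/(2n^2(1+\bar\lambda))$, where $\bar\lambda$ is the largest finite intensity. By convexity, the $(1-\epsilon)$-optimal points have volume at least $\epsilon^{\dim}$ times that of the box. None of them is cut off until a point of at least $1-\epsilon$ times the optimal value is recorded, so this happens within polynomially many steps. Apply Lemma 3.3 to the best recorded point and rescale $\epsilon$. □

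In particular, the gap is at most 6 for claw-free graphs with a common edge probability, and at most 15 for every non-increasing distance model in the plane. By [17], the linear dependence on $k$ is optimal for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Hardness of Approximation

**Theorem 5.1.** *Fix $\sigma,\epsilon>0$. It is NP-hard to approximate $v^*$ within a factor $2-\epsilon$ on $\sigma$-semidefinite instances, even when all weights are one and the instance is a superposition of probabilistic cliques.*

We reduce from Label Cover. An input consists of a biregular bipartite graph with sides $V,V'$, label sets $\Sigma,\Sigma'$, and a map $\pi_{vv'}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge if this map takes the label of $v$ to the label of $v'$. For each fixed $\delta>0$, there are label sets of constant size for which it is NP-hard to distinguish the following cases [4, 23, 9]:

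- *Yes:* some labeling satisfies every edge.
- *No:* no labeling satisfies more than a $\delta$ fraction of the edges.

In our instance, a satisfying labeling identifies nodes that can be swept like a lattice. Without a good labeling, every large set of nodes that a policy can select behaves like a clique.

### 5.1 Questions and Answers

Assume without loss of generality that $\sigma\le1$ is rational. Fix an integer $s\ge10$, and set $T=8s^4$ and $\delta=1/T$.

A *question* is a tuple $a\in\mathcal A=V^T$, and an *answer* is a tuple $b\in\Sigma^T$. A *context* is a uniformly random pair $\gamma=(t,v')\in\{1,\dots,T\}\times V'$. Given $\gamma$, draw a question by making $a_t$ a uniform neighbor of $v'$ and the other coordinates independent and uniform. By biregularity, $a$ is uniform on $\mathcal A$, even conditionally on $t$.

Put $\phi_a(\gamma)=|\mathcal A|\,\mathbb P(a\mid\gamma)$. These functions have mean one and share a single non-zero value. When $\phi_a(\gamma)>0$, the *symbol* of $(a,b)$ at $\gamma$ is $\pi_{a_tv'}(b_t)$. Define

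$$W(a,a')=\mathbb E_\gamma[\phi_a\phi_{a'}],\qquad C(a,b;a',b')=\mathbb E_\gamma\big[\phi_a\phi_{a'}\mathbf 1\{\text{the two symbols agree}\}\big].$$

Then $0\le C\le W$ and $\sum_{a'}W(a,a')=|\mathcal A|$.

**Lemma 5.2.** *Let $f,g:\mathcal A\times\Sigma^T\to\mathbb R_+$ satisfy $\sum_bf(a,b)\le1$ and $\sum_bg(a,b)\le1$ for all $a$. Let $\bar f,\bar g$ be their total sums divided by $|\mathcal A|$. In the No case,*

$$\frac1{|\mathcal A|^2}\sum_{a,b,a',b'}f(a,b)\,g(a',b')\big(W(a,a')-C(a,b;a',b')\big)\ge\bar f\bar g-2\delta .$$

*Proof.* Write $f(a)=\sum_bf(a,b)$ and $\hat f(\gamma)=\mathbb E[f(a)\mid\gamma]$, and similarly for $g$. The $W$ term equals $\mathbb E[\hat f\hat g]$. Under the uniform law on $\mathcal A$, the functions $\mathbb E[f\mid a_t]-\bar f$ are projections of $f-\bar f$ onto orthogonal subspaces. Jensen's and Bessel's inequalities give

$$\operatorname{Var}\hat f\le\frac1T\sum_t\operatorname{Var}\big(\mathbb E[f\mid a_t]\big)\le\frac{\operatorname{Var}f}{T}\le\delta .$$

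The same holds for $g$, so $\mathbb E[\hat f\hat g]\ge\bar f\bar g-\delta$.

For the $C$ term, regard $f(a,\cdot)$ and $g(a',\cdot)$ as distributions that may return no answer. The term is the probability that two independent questions from one context receive answers with equal symbols.

Condition on $t$ and build a random labeling. For each $v$, draw a uniform question with $a_t=v$, answer it using $f$, and assign $b_t$ to $v$. For each $v'$, independently draw a question from the context $(t,v')$, answer it using $g$, and assign its symbol to $v'$. Fill in missing labels arbitrarily. The expected fraction of satisfied edges is at least the conditional agreement probability. Hence the $C$ term is at most $\delta$. □

### 5.2 The Instance

A *site* is a pair $(j,a)$ with *layer* $j\in\mathbb Z_{s^2}$ and $a\in\mathcal A$. There are $m=s^2|\mathcal A|$ sites. A *type* $\tau=(j,a,b)$ is a site together with an answer.

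Let $\omega:\Sigma'\to\mathbb Z_{s^2}$ be a uniformly random map, independent of $\gamma$. Define

$$\psi_\tau(\gamma,\omega)=s\,\phi_a(\gamma)\,\mathbf 1\big\{j-\omega(\text{symbol of }(a,b)\text{ at }\gamma)\in\{0,\dots,s-1\}\big\},$$

with value zero when $\phi_a(\gamma)=0$. Note that $\mathbb E\psi_\tau=1$. Set

$$M(\tau,\tau')=\mathbb E[\psi_\tau\psi_{\tau'}]+\frac ms\,\mathbf 1\{\tau,\tau'\text{ have the same site}\}.\tag{6}$$

All $\psi_\tau$ share one non-zero value. Thus $M$ is a non-negative combination of polynomially many matrices $\mathbf 1_S\mathbf 1_S^\top$, one for each $(\gamma,\omega)$ and one for each site.

Let $K(j,j')=(s-\operatorname{dist}(j,j'))_+$, using cyclic distance. The indicators in $\psi_\tau$ and $\psi_{\tau'}$ both equal one with probability $1/s^2$ if the symbols differ, and with probability $K(j,j')/s^2$ if they agree. Therefore

$$M(\tau,\tau')=(W-C)+K(j,j')\,C+\frac ms\,\mathbf 1\{\text{same site}\},\tag{7}$$

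and all three terms are non-negative.

Choose $\theta>0$ with $\theta\max M\le\sigma$. Create $D$ unit-weight nodes of each type, so that $n=Dm|\Sigma|^T$. Give distinct nodes of types $\tau,\tau'$ the intensity $\theta M(\tau,\tau')$. By (6), this is a $\sigma$-semidefinite superposition of probabilistic cliques. Put $\Omega=(\ln n)/\theta$, and take $D$ large enough that

$$n^{1/s}\ge2|\Sigma|^T\Omega,\qquad\ln n\ge3s^3.\tag{8}$$

Since $\max M\ge m/s$, we also have $\Omega\ge m/s\ge s$.

The construction is polynomial for fixed $s$ and $\sigma$. The clique coefficients in (6) are polynomially bounded and have a polynomially bounded common denominator $d$. Take $\theta=d\ln(r/(r-1))$ with $r=\lceil2d\max M/\sigma\rceil$. All probabilities are then rational with polynomial encoding length. Moreover, $1/\theta$ is polynomially bounded, so a polynomially bounded $D$ satisfies (8).

### 5.3 Analysis

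*Proof of Theorem 5.1.* In the Yes case, let $b(a)$ answer each coordinate of $a$ according to a satisfying labeling. For these answers, $C=W$. Retain the types $(j,a,b(a))$ with $1\le j\le s^2-s$, and give each of their nodes the value

$$y_i=\frac{2(1-4/s)\,\Omega}{mD}.$$

Set $y_i=0$ elsewhere. By (8), $\ln(1/y_i)\ge(1-1/s)\ln n$.

The omitted layers prevent wrap-around. Hence $K(j,j')$ sums to at most $s(s+1)/2$ over retained layers $j'\le j$. If $i$ lies in the highest layer of a set $S\subseteq\operatorname{supp}y$, then (7) gives

$$\Phi_0(i,S)\le\theta Dy_i\Big(|\mathcal A|\frac{s(s+1)}2+\frac ms\Big)=\Big(1-\frac4s\Big)\Big(1+\frac3s\Big)\ln n\le\ln\frac1{y_i}.$$

By Lemma 3.3,

$$v^*\ge y(N)=2(1-4/s)(1-1/s)\,\Omega\ge(2-10/s)\,\Omega.\tag{9}$$

In the No case, fix any policy. Call a selected node *light* if $\ell_i\le\ln n$. By Lemma 3.2, each node is selected and not light with probability at most $1/n$. So the expected number of such nodes is at most one. We bound the number of light nodes in every realization.

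For a light node, the entries of $M$ between it and all earlier selected nodes sum to at most $\Omega$. By the last term of (7), each site therefore holds at most $1+s\Omega/m\le2s\Omega/m$ light nodes.

Let $S_2$ be the last $\lceil\Omega/s\rceil$ light nodes, and let $S_1$ be the earlier ones. If there are too few light nodes to form $S_2$, bound (10) below is immediate. Define $f(a,b)$ as $|\mathcal A|/(2s\Omega)$ times the number of nodes in $S_1$ with question $a$ and answer $b$. Define $g$ in the same way from $S_2$.

The bound on sites shows that $f$ and $g$ satisfy the hypothesis of Lemma 5.2, with $\bar f=|S_1|/(2s\Omega)$ and $\bar g=|S_2|/(2s\Omega)$. Since $M\ge W-C$ entrywise,

$$|S_2|\,\Omega\ge\sum_{i\in S_1}\sum_{i'\in S_2}M(\tau_i,\tau_{i'})\ge|S_1||S_2|-8\delta s^2\Omega^2 .$$

Dividing by $|S_2|\ge\Omega/s$ gives $|S_1|\le(1+8\delta s^3)\Omega=(1+1/s)\Omega$. Hence

$$v^*\le(1+2/s)\,\Omega+2\le(1+4/s)\,\Omega.\tag{10}$$

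The ratio of (9) to (10) exceeds $2-\epsilon$ for a sufficiently large constant $s$. □

Theorems 4.1 and 5.1 establish the threshold of two for each fixed $0<\sigma\le\ln4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bound improves on the worst-case constant of (4) for this class. Since a policy's value can be estimated by simulation, a polynomial-time policy with guarantee $2-\epsilon$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 The Hindsight Optimum

We now show that the entropy inequalities are nearly sufficient in hindsight when the marginals are small. The first result does not require semidefiniteness.

**Proposition 6.1.** *Let $m\ge10$ be an integer, let $\epsilon=1/m$, and suppose all $\lambda_{ij}\le\sigma$. Let $z\in[0,1]^N$ have $h_i:=\ln(1/z_i)\ge(1+\sigma)m^3$ on its support, and suppose*

$$\sum_{\{i,j\}\subseteq S}\lambda_{ij}z_iz_j\le(1+\epsilon)\sum_{i\in S}z_ih_i\qquad\forall S\subseteq N.\tag{11}$$

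*Then $\mathrm{HSO}\ge(1-10\epsilon)\,w^\top z$.*

*Proof.* Discard the nodes with $w_iz_i=0$.

*Step 1: Forming blocks.* Give each pair a supply $\lambda_{ij}z_iz_j$, to be divided between its endpoints, and give node $i$ the capacity $(1+\epsilon)z_ih_i$. By (11) and the max-flow min-cut theorem, there are shares $\alpha_{ij}\ge0$ with $\alpha_{ij}+\alpha_{ji}=1$ and

$$\sum_j\alpha_{ij}\lambda_{ij}z_j\le(1+\epsilon)h_i .$$

Put $r_i=w_i/h_i$, and group the nodes by $\lfloor\log_{m^2}r_i\rfloor$. Delete the groups in the residue class modulo $m$ that contributes least to $w^\top z$, losing at most $\epsilon\,w^\top z$. The runs of groups between deleted indices form blocks $N_1,N_2,\dots$, ordered by decreasing $r_i$. These ratios differ by a factor at most $m^{2m}$ within a block and at least $m^2$ between blocks.

Reassign each pair joining two blocks entirely to its later endpoint. The added load on $j$ is $e_j=\sum_i\alpha_{ij}\lambda_{ij}z_i$, summed over earlier blocks and using the old shares. We have

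$$\sum_jr_jz_je_j\le\epsilon^2\sum_ir_iz_i\sum_j\alpha_{ij}\lambda_{ij}z_j\le2\epsilon^2w^\top z .$$

Deleting the nodes with $e_j>\epsilon h_j$ thus loses at most $2\epsilon\,w^\top z$. From now on $\alpha$ denotes the new shares. On the remaining nodes they satisfy $\sum_j\alpha_{ij}\lambda_{ij}z_j\le(1+2\epsilon)h_i$.

*Step 2: Sampling candidates.* Let $X$ contain each remaining node independently with probability $(1-5\epsilon)z_i$. Call $i\in X$ *good* if

$$\sum_{j\in X}\alpha_{ij}\lambda_{ij}\le(1-2\epsilon)h_i .$$

This sum is independent of whether $i\in X$. It has mean at most $(1-3\epsilon)h_i$ and variance at most $\sigma h_i$. By Chebyshev's inequality, it exceeds the threshold with probability at most $\epsilon$. The good nodes therefore have expected weight at least $(1-9\epsilon)w^\top z$.

The set $I_c$ of good nodes in $N_c$ depends only on the first $c$ blocks of $X$. Let $X_<$ be the part of $X$ in blocks before $N_c$. For $A\subseteq N_c$, let $F(A)$ be the set of pairs with one end in $A$ and the other in $A\cup X_<$. Then

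$$\sum_{e\in F(A)}\lambda_e\le(1-2\epsilon)h(A)\qquad\forall A\subseteq I_c.\tag{12}$$

*Step 3: Coupling $X$ with $G$.* We generate $X$ one block at a time. Condition on the previous stages, which use only edges among earlier blocks. The restriction $G_c$ of $G$ to $F(N_c)$ then still has its product law $\mathbb P_0$.

Draw an independent set $\tilde X\subseteq N_c$ with the probabilities of Step 2. Let $\tilde I$ be its good part given $X_<$, and let $\mu$ be the law of $\tilde I$. Form $\tilde G$ by deleting from $G_c$ all edges in $F(\tilde I)$. Finally, draw $X\cap N_c$ afresh from the conditional law of $\tilde X$ given $\tilde G$.

The pair $(X\cap N_c,\tilde G)$ has the same law as $(\tilde X,\tilde G)$. Hence $X$ has the law required in Step 2, and $\tilde G$ has no edge in $F(I_c)$. Put $J_c=I_c\setminus\tilde I$. No pair in $F(J_c)$ was altered by the deletion, so $G$ itself has no edge in $F(J_c)$. It follows that $\bigcup_cJ_c$ is a packing of $G$.

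*Step 4: Bounding the overlap.* Given $\tilde I=A$, the density of $\tilde G$ relative to $\mathbb P_0$ is

$$L_A(g)=\exp\Big(\sum_{e\in F(A)}\lambda_e\Big)\mathbf 1\{g\cap F(A)=\emptyset\}.$$

Its unconditional density is $Z=\sum_A\mu(A)L_A$. Given $\tilde G$, the set $I_c$ equals $A'$ with probability $\mu(A')L_{A'}(\tilde G)/Z(\tilde G)$.

Since $F(A)\cap F(A')=F(A\cap A')$, inequality (12) gives $\mathbb E_0[L_AL_{A'}]\le e^{(1-2\epsilon)h(A\cap A')}$ on the support of $\mu$. Also, $\mathbb P(S\subseteq\tilde I)\le e^{-h(S)}$ for every $S\subseteq N_c$. Therefore

$$\mathbb E\Big[Z(\tilde G)\,e^{\epsilon h(A\cap I_c)}\,\Big|\,\tilde I=A\Big]\le\sum_{A'}\mu(A')e^{(1-\epsilon)h(A\cap A')}\le\prod_{i\in A}\big(1+e^{-\epsilon h_i}\big).$$

Take logarithms, apply Jensen's inequality, and average over $A$. The term $\mathbb E\ln Z(\tilde G)$ is a relative entropy and so is non-negative. Using $\epsilon h_i\ge m^2$, we obtain

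$$\mathbb E\,h(\tilde I\cap I_c)\le m\,e^{-m^2}z(N_c).$$

For every $i\in N_c$, we have $\max_{j\in N_c}r_j\le m^{2m}r_i\le e^{m^2}w_i/m^3$. Thus $\mathbb E\,w(\tilde I\cap I_c)\le\epsilon^2\sum_{i\in N_c}w_iz_i$. Summing over blocks, our packing has expected weight at least $(1-9\epsilon-\epsilon^2)w^\top z$. □

To account for large marginals, define the *deletion bound*

$$B=\max_{S\subseteq N}\Big\{w(S)-\sum_{\{i,j\}\subseteq S}\lambda_{ij}\min\{w_i,w_j\}\Big\}.$$

Since $p_{ij}\le\lambda_{ij}$, one gets at least $B$ in expectation by fixing a set in advance and deleting the lighter endpoint of each realized edge.

**Theorem 6.2.** *For every $\sigma$-semidefinite instance and every integer $m\ge10$,*

$$(1-10/m)\,U_2-8(1+\sigma)m^3B\le\mathrm{HSO}\le U_2 .$$

*Along any sequence of instances with $(1+\sigma)B=o(U_2)$, we have $\mathrm{HSO}=(1-o(1))U_2$, and list policies earn at least $(1/2-o(1))\mathrm{HSO}$.*

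*Proof.* The upper bound is in Theorem 4.1. Let $z$ be optimal in $R_2$, and put $h_0=(1+\sigma)m^3$. Write $z=z'+z''$, where $z'$ keeps the coordinates with $z_i\le e^{-h_0}$. By (4), $z'$ satisfies (11), so $\mathrm{HSO}\ge(1-10/m)w^\top z'$.

Constraint (4) also gives $\sum_{\{i,j\}\subseteq S}\lambda_{ij}z''_iz''_j\le2h_0z''(S)$ for all $S$. Integrating over the sets $S=\{i:w_i>t\}$ yields

$$\sum_{\{i,j\}}\lambda_{ij}\min\{w_i,w_j\}z''_iz''_j\le2h_0\,w^\top z''.$$

Sampling nodes independently with probabilities $z''_i/(4h_0)$ now shows that $B\ge w^\top z''/(8h_0)$. This proves the lower bound.

Finally, (11) and Lemma 3.3 give $z'/(2+2/m)\in\mathcal L$. Both asymptotic claims follow by letting $m$ grow sufficiently slowly. □

For example, take unit weights and bounded $\sigma$, and suppose every row of $\Lambda$ sums to $\Delta\to\infty$. Then $2\lambda(S)\ge\Delta|S|^2/n-\sigma|S|$, so $B=O(n/\Delta)$. Meanwhile the constant vector with $\zeta=e^{-\Delta\zeta/2}$ is feasible in (4), so $U_2\ge(2-o(1))n(\ln\Delta)/\Delta$. The hypothesis of the theorem therefore holds.

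**Corollary 6.3.** *Fix $\sigma>0$ and $0<\epsilon<1/4$. On $\sigma$-semidefinite instances, it is NP-hard to distinguish $v^*\ge(1-\epsilon)\mathrm{HSO}$ from $v^*\le(1/2+\epsilon)\mathrm{HSO}$.*

*Proof.* By (9) and (10), it suffices to show that the instance of Section 5 has $\mathrm{HSO}=(2\pm O(1/s))\Omega$ in both cases.

Each row of $K$ averages to 1, so by (7) each row of $M$ averages to $1+1/s$. Take $z_i=2(1-2/s)\Omega/n$ for every node. By (8),

$$\tfrac12\sum_j\lambda_{ij}z_j\le(1-1/s)\ln n\le\ln(1/z_i),$$

and $\ln(1/z_i)\ge2s^3$. Proposition 6.1 with $m=s$ gives $\mathrm{HSO}\ge2(1-12/s)\Omega$.

Since $\mathbb E\psi_\tau=1$, definition (6) and Jensen's inequality give $z^\top(\Lambda+\sigma\,\mathrm{Id})z\ge\theta z(N)^2$ for every $z$. An optimal $z\in R_2$ has $z(N)\ge1$. Constraint (4) for $S=N$ and concavity then give $\theta z(N)\le2\ln n+3$. Thus $\mathrm{HSO}\le(2+1/s)\Omega$. □

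## 7 Conclusion

Entropy inequalities give relaxations of the DNP polytope that accommodate non-uniform probabilities. For $\sigma$-semidefinite instances with fixed $0<\sigma\le\ln4$, they attain the optimal approximation factor of two. For bounded claw number, they attain a factor of optimal order.

These descriptions are approximate, and they do not identify the facets sought in [22]. The factor-two guarantee also does not cover the unstructured random topologies tested there, for which $\sigma$ grows like $\sqrt n$. The exact threshold for large $\sigma$ and the best constant for claw-free instances remain open.
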